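# Structure estimation in totally positive graphical models: Pairwise marginal criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structure estimation for discrete graphical models with no bound on the degrees, the node potentials or the range of correlations. For totally positive (MTP₂) models of any fixed order on any finite ordered alphabet, we show that one number determines the sample complexity up to polynomials. It is the smallest entry $P_{\min}$ of the pairwise marginals: with $p$ variables, $\mathrm{poly}(p,1/P_{\min})$ samples suffice and $\Omega(1/P_{\min})$ are necessary. When the interactions are nonnegative, we give an algorithm that also runs in polynomial time. It covers ferromagnetic Ising models with external fields of arbitrary signs, for which no efficient approximation of the likelihood is known. Both upper bounds follow from a Remez-type inequality for low-order functions under an arbitrary totally positive distribution.

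*Keywords:* graphical model selection, Ising models, total positivity, unbounded degree, anti-concentration.

## 1. Introduction

A graphical model records the conditional independences among many variables in a graph. In models of opinion formation or technology adoption, the variables reinforce one another, each has its own bias, and some have very many neighbors. A basic task is to recover the graph from independent samples.

For trees, the Chow–Liu algorithm [7] does this efficiently whatever the degrees. Anandkumar, Tan, Huang and Willsky [2] sought the same freedom for graphs with cycles. They treated Ising models whose graphs have small local separators and whose couplings lie below a phase transition threshold. In an earlier paper on ferromagnets, Anandkumar, Tan and Willsky [3] asked whether polynomial-time estimation is possible when the degrees grow and correlations do not decay.

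Later work removed correlation decay at a cost exponential in the *width*, the largest total absolute potential at a node [20, 28, 29]. For couplings of constant size, this answers the question up to degree $O(\log p)$. The exponential cost is unavoidable in the worst case [25]. It is far from the truth for a star, however, so the width does not tell us which models are hard.

In this paper we identify the hard models among all totally positive ones. Up to polynomial factors, the only obstruction is a pair of variables that almost never takes some pair of values.

### 1.1. Summary of results

Our first result is an algorithm for models with nonnegative interactions and arbitrary node potentials (Theorem 1). It takes two samples at a time and exchanges random clusters between them. It recovers the interactions, and hence the graph, in time polynomial in $p$ and $1/P_{\min}$. It needs no separators, correlation decay, genericity or rapid mixing.

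The second result is the inequality behind the algorithm (Theorem 2). Under any totally positive distribution, a function of fixed order that is small with high probability is small *everywhere*, with losses polynomial in $p$ and $1/P_{\min}$. This gives polynomial sample complexity for every totally positive model of fixed order (Theorem 3). The criterion involves only pairs, even when the interactions have higher order.

The third result is a converse at every individual model (Theorem 4). In particular, consider ferromagnetic Ising models with arbitrary fields and nonzero couplings between $p^{-O(1)}$ and $O(\log p)$. If $P_{\min}\ge p^{-O(1)}$, the graph can be recovered in polynomial time. Otherwise, polynomially many samples cannot distinguish the model from one with a different graph.

### 1.2. Related work

Efficient estimation without correlation decay was developed by Bresler [4], and by [15, 20, 28, 29] for broader classes or with better rates. These guarantees are at least exponential in the width. Recent work on learning from low-order statistics [17] is also parametrized by the width. The results of [6, 11] go beyond bounded width for models such as spin glasses, where the field acting on each node is typically moderate. Polynomially many samples always suffice to estimate an Ising distribution in total variation [8], but this does not determine its graph.

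The closest work on total positivity is by Lauritzen, Uhler and Zwiernik [21]. They show that the maximum likelihood estimator over binary totally positive distributions exists exactly when every pair of variables displays both discordant patterns in the sample. Theorems 2 and 3 turn a pairwise condition of this kind into quantitative guarantees. Attractive Gaussian models can be learned without condition number bounds [19]. Theorem 2 is analogous to the Carbery–Wright inequality for log-concave measures [5].

Several of our tools are known.

- Lemma 1 is a version of the transport proof [14] of the four functions theorem [1].
- The recursive splitting in Lemma 2 was suggested by the Gomory–Hu construction [13].
- Exchanging clusters between two samples comes from [24, 27] and rests on the Edwards–Sokal coupling [9].
- Pairing observations to remove nuisance parameters appears in [22].
- Our update is a form of contrastive divergence [16], which was combined experimentally with cluster moves in [23].
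- The use of strongly correlated pairs for lower bounds follows [25, 26].

## 2. System model

### 2.1. Notation

Let $V=\{1,\dots,p\}$ and $\mathcal X=\{0,\dots,q-1\}$, with $p,q\ge2$. A *bit* at node $i$ is a pair $(i,a)$ with $1\le a\le q-1$. Let $U$ be the set of bits and $N=|U|=p(q-1)$.

We identify a configuration $x\in\mathcal X^V$ with the set $\{(i,a):x_i\ge a\}\subseteq U$. The coordinatewise minimum and maximum of $x$ and $y$ are then $x\cap y$ and $x\cup y$. When $q=2$, bits are simply nodes.

Let $\mathcal S_k$ be the family of sets of at most $k$ bits lying at distinct nodes. It has at most $N^k$ nonempty members. Put $z_S(x)=\mathbf 1\{S\subseteq x\}$.

A function has *order $k$* if it is a sum of functions that each depend on at most $k$ nodes. Such a function has a unique expansion $f=\sum_{S\in\mathcal S_k}a_Sz_S$. We write $\|f\|_{\rm c}=\sum_S|a_S|$, so that $\max|f|\le\|f\|_{\rm c}$.

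Logarithms are natural unless marked. Entropy is $H$ and relative entropy is $\mathrm{KL}$.

### 2.2. Totally positive models

A *model of order $k$* is a distribution

$$
P_\theta(x)\propto\exp\Big(\sum_{\varnothing\ne S\in\mathcal S_k}\theta_Sz_S(x)\Big).
$$

The terms with $|S|=1$ are the *node potentials*. The others, indexed by $\mathcal I=\{S\in\mathcal S_k:|S|\ge2\}$, are the *interactions*. The Markov graph $G$ joins two nodes when some $S$ with $\theta_S\neq0$ has a bit at each. Let $\theta_{\min}$ be the least nonzero $|\theta_S|$ with $S\in\mathcal I$.

A strictly positive distribution $P$ is *totally positive* if

$$
P(x\cap y)P(x\cup y)\ge P(x)P(y)\qquad\text{for all }x,y.
$$

A model is *attractive* if $\theta_S\ge0$ for every $S\in\mathcal I$. Attractive models are totally positive, because each $z_S$ is supermodular. For $k=2$ the two notions coincide.

The Ising model with weight $\exp(\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i)$, where $s_i=2x_i-1$, is the case $q=k=2$, with $\theta_{\{i,j\}}=4J_{ij}$. It is attractive when all $J_{ij}\ge0$. Unlike the definition in [2], ours places no restriction on the signs of the $h_i$.

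### 2.3. Tractable families

**Definition 1 (Pairwise marginal criterion).** A distribution satisfies the criterion with parameter $\rho>0$ if

$$
P_{\min}:=\min_{i\ne j}\ \min_{a,b\in\mathcal X}P(X_i=a,X_j=b)\ \ge\ \rho .
$$

The corresponding minimum over sets of up to $\eta+1$ nodes, where $\eta$ bounds the local separators, is one of several parameters in the PAC bound of [2]. Here the pairwise minimum is the only such parameter, and it can be estimated directly from the data.

## 3. Method and guarantees

### 3.1. Assumptions

- **(A1)** *Total positivity:* $P$ is totally positive.
- **(A2)** *Pairwise marginals:* $P_{\min}\ge\rho$.
- **(A3)** *Attractive interactions:* $P$ is an attractive model of order $k\ge2$.

Assumption (A3) implies (A1), and is needed only for computational efficiency. Define

$$
M=N/\rho,\qquad C_k=20k^32^k,\qquad L=M^{3C_k},\qquad \kappa=\big(4^kN^{3k}L^3\big)^{-1}.
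$$

Since $\rho\le q^{-2}$, we have $M\ge8$. For fixed $k$, both $L$ and $1/\kappa$ are bounded by polynomials in $p/\rho$. The exponents have not been optimized.

### 3.2. Cluster swap estimation

Write $g_S(x,y)=z_S(x)+z_S(y)$.

**Algorithm 1** ($\mathsf{CSE}$, using $2n$ independent samples). Set $K_S=0$ for all $S\in\mathcal I$. For $t=1,\dots,n$:

1. Take two fresh samples $x,y$, and let $W=\{i:x_i\ne y_i\}$.
2. Declare each $S\in\mathcal I$ with $g_S(x,y)=1$ *open*, independently with probability $1-e^{-K_S}$.
3. For each open $S$, join all nodes that carry a bit of $S\setminus(x\cap y)$. Call the resulting components of $W$ *clusters*.
4. On each cluster, exchange the values of $x$ and $y$ with probability $1/2$, independently. Call the result $(x',y')$.
5. Add $[g_S(x,y)-g_S(x',y')]/(\kappa t)$ to each $K_S$, and truncate to $[0,L]$.

Output $\widehat\theta=K$.

#### 3.2.1. Guarantees for $\mathsf{CSE}$

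**Theorem 1 (Polynomial-time structure estimation).** *Under (A2) and (A3), $\mathsf{CSE}$ uses $O(nkN^k)$ operations and satisfies*

$$
\mathbb E\sum_{S\in\mathcal I}(\widehat\theta_S-\theta_S)^2\le\frac{N^k}{\kappa^2n}.
$$

*Consequently, for fixed $k$, the graph can be recovered with probability at least $1-\delta$ using*

$$
(p/\rho)^{O(1)}\,\theta_{\min}^{-2}\log(2/\delta)
$$

*samples and operations.*

The proof is in Section 7.

#### 3.2.2. Guarantees for all totally positive models

**Theorem 2 (Remez-type inequality).** *Under (A1) and (A2), every function $f$ of order $k\ge1$ satisfies*

$$
P\big(|f(X)|\ge M^{-C_k}\|f\|_{\rm c}\big)\ge M^{-C_k}.
$$

*In particular,*

$$
\max_xf(x)^2\le\|f\|_{\rm c}^2\le L\,\mathbb E_Pf(X)^2. \tag{1}
$$

Here $P$ itself need not have bounded order. The proof is in Section 6.

**Theorem 3 (Sample complexity).** *Let $P_\theta$ be a model of order $k\ge2$ satisfying (A1) and (A2). The least eigenvalue of its Fisher information lies in $[1/L,\,P_{\min}]$. If $0<\varepsilon\le1$ and*

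$$
n\ge18L^2\varepsilon^{-2}\log(2N^k/\delta),
$$

*then with probability at least $1-\delta$ the maximum likelihood estimator over all models of order $k$ exists and is within $\varepsilon$ of $\theta$ in $\ell_1$, node potentials included.*

The proof is in Section 7.

**Remarks.**

1. *Fields of both signs.* With fields of one sign, the ferromagnetic Ising partition function can be approximated efficiently [18]. With both signs, the problem is as hard as approximately counting independent sets in bipartite graphs [12]. $\mathsf{CSE}$ avoids this problem because node potentials cancel under every exchange. For the same reason, it does not estimate them.
2. *Total positivity cannot be dropped.* For even $p\ge4$, take weights $\exp(-\beta(\sum_is_i)^2)$ and let $\beta\to\infty$. Then $P_{\min}$ stays bounded below, while $\sum_is_i$ vanishes with probability tending to one.

*Proof outline.* (i) We realize conditional versions of $P$ on one probability space, with a submodular cost that bounds their relative entropy. (ii) By recursive splitting, we find for every bit two cheap random configurations that differ at that bit. They may differ at many other bits, as happens at a hub, but these difference sets overlap very little. (iii) Finite differences along the sets give a diagonally dominant system for the coefficients of $f$, which proves Theorem 2. (iv) The drift of $\mathsf{CSE}$ toward the truth dominates the mean square of a low-order function of two samples. Theorem 2 bounds this from below.

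### 3.3. Examples of tractable families

All three examples are attractive Ising models.

**Example 1 (Bounded width).** Suppose that $|h_i|+\sum_jJ_{ij}\le\Lambda$ for all $i$. Every conditional probability of a spin is at least $e^{-2\Lambda}/2$, so $P_{\min}\ge e^{-4\Lambda}/4$. Theorem 1 therefore gives polynomial time throughout the range $\Lambda=O(\log p)$.

**Example 2 (Bounded local paths).** Let $h=0$. Suppose that the correlation of any pair can be reduced to at most $1/2$ by deleting edges of total coupling at most $\Lambda$. Deletion changes probabilities by a factor of at most $e^{2\Lambda}$, so $P_{\min}\ge e^{-2\Lambda}/8$.

In a zero-field ferromagnet, a correlation is at most the sum of $\prod_e\tanh J_e$ over the self-avoiding paths joining the pair [10]. The hypothesis thus holds with $\Lambda=\eta J_{\max}$ under the $(\eta,\gamma)$-local paths property of [2], provided that the longer paths contribute at most $1/2$.

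It also holds without correlation decay. Take bounded-degree graphs at any fixed temperature, attach a hub to all nodes of each, and join the hubs by a bounded-degree graph. Any two nodes are then separated by boundedly many edges.

**Example 3 (Dense graphs with opposing fields).** Let $G$ be any bipartite graph. Put $\zeta_i=x_i$ on one side and $\zeta_i=1-x_i$ on the other, and let

$$
P(x)\propto p^{-\sum_i\zeta_i}\exp\Big(-\sum_{(i,j)\in G}\theta_{ij}\zeta_i\zeta_j\Big),\qquad 0<\theta_{ij}\le\theta_{\max}.
$$

This model is attractive. Its normalizing constant is at most $(1+1/p)^p\le e$, so $P_{\min}\ge e^{-1-\theta_{\max}}p^{-2}$. By contrast, with constant couplings and no field, two nodes with $\Omega(p)$ common neighbors disagree with exponentially small probability [26]. Fields can therefore make an intractable model tractable.

### 3.4. Comparison with previous results

For bounded width, the methods of [20, 28, 29] need only $O(\log p)$ samples and are far more economical than ours. Their analyses use a lower bound on the variance of each variable given all the others. At the hub of a star, this variance is exponentially small in the degree.

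Our bounds are polynomial whenever $P_{\min}\ge p^{-O(1)}$, even if the width is of order $p$. The next section shows that this range cannot be enlarged.

## 4. Necessary conditions for graph estimation

Call two models *indistinguishable from $n$ samples* if their $n$-fold products are within $1/3$ in total variation. Every test between them then errs with probability at least $1/3$ under one of the two.

**Theorem 4 (Necessary conditions).**

1. *Let $P$ be a totally positive model of order $k\ge2$, and let $0<t\le1$. There are two such models, both attractive if $P$ is, whose densities relative to $P$ lie in $[e^{-3t},e^{3t}]$ and whose interactions differ by $t$ in some coordinate. They are indistinguishable from $n\le1/(36t^2P_{\min})$ samples.*
2. *Let $P$ be an attractive Ising model with nonzero couplings in $[J_{\min},J_{\max}]$. There is another such model whose graph differs in exactly one edge, and the two are indistinguishable from $n\le e^{-4J_{\max}}/(3P_{\min})$ samples.*
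3. *There is $c>0$ such that, for every $p\ge3$, some two attractive Ising models with $P_{\min}\ge c$ differ by $1$ in a coupling and are indistinguishable from $n\le cp$ samples.*

The proof is in Section 8. Part 3 shows that parameter estimation under (A1)–(A3) must depend polynomially on $p$ as well as on $1/P_{\min}$.

## 5. Conclusion

For totally positive models, the pairwise marginals determine the difficulty of estimation up to polynomials. For attractive models, which include all pairwise totally positive ones, a simple algorithm recovers the graph within such a bound.

We have not determined the optimal exponents. Nor have we given efficient algorithms for the node potentials, or for totally positive models of higher order that are not attractive.

---

# Supplement: Detailed analysis and proofs

## 6. Proof of Theorem 2

Put $\lambda=\log M$. By (A2), each of the following events has $P$-probability at least $\rho$:

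- a given bit is present;
- a given bit is absent;
- exactly one of two given distinct bits is present;
- $u$ is present and $v$ is absent, for given bits $u,v$ at distinct nodes.

For two bits $(i,a),(i,b)$ with $a<b$, the third event contains $\{X_i=a\}$.

### 6.1. A submodular cost

Let $\xi_1,\dots,\xi_p$ be independent and uniform on $(0,1)$. In this section, $\mathbb P$ and $\mathbb E$ refer to these variables, and relations between random sets hold almost surely.

A random configuration $A$ is *adapted* if each coordinate $A_i$ is a measurable function of $\xi_1,\dots,\xi_i$ that is nondecreasing in $\xi_i$. Adapted configurations are closed under $\cap$ and $\cup$. Define their *cost* by

$$
c(A)=\mathbb E[-\log P(A)]-\sum_{i=1}^pH(A_i\mid\xi_1,\dots,\xi_{i-1}).
$$

**Lemma 1.** *Let $A,B$ be adapted, and let $E\subseteq\mathcal X^V$ be nonempty.*

*(a) $c(A)\ge0$, and $\mathbb P(A\in E)\log(1/P(E))\le c(A)+\log2$.*

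*(b) There is an adapted configuration $[E]$ with values in $E$ and cost $\log(1/P(E))$.*

*(c) $c(A\cap B)+c(A\cup B)\le c(A)+c(B)$.*

*Proof.* (a) Let $Q$ be the law of $A$. Since $A_{<i}$ is a function of $\xi_{<i}$, the chain rule gives $H(Q)\ge\sum_iH(A_i\mid\xi_{<i})$. Hence $c(A)\ge\mathrm{KL}(Q\|P)\ge0$. Data processing for the indicator of $E$ gives $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$.

(b) Let $Q=P(\cdot\mid E)$. Successively take $A_i$ to be the $\xi_i$-quantile of $Q(X_i\in\cdot\mid X_{<i}=A_{<i})$. Then $A$ is adapted, has law $Q$, and has cost $\mathrm{KL}(Q\|P)=\log(1/P(E))$.

(c) Total positivity gives the inequality for the first term of the cost. For the entropy terms, fix $i$ and condition on $\xi_{<i}$. For $0\le a\le q$, let $r_a$ and $r'_a$ be the conditional probabilities of $\{A_i\ge a\}$ and $\{B_i\ge a\}$. Both events are upper intervals in $\xi_i$. The corresponding probabilities for $A\cap B$ and $A\cup B$ are therefore $\min(r_a,r'_a)$ and $\max(r_a,r'_a)$.

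The conditional entropy of $A_i$ is $\sum_{a<q}\phi(r_a-r_{a+1})$, where $\phi(t)=-t\log t$. Fix $a$. Unless $r_a-r'_a$ and $r_{a+1}-r'_{a+1}$ have strictly opposite signs, the two new increments are the two old ones. Otherwise we may assume $r_a>r'_a\ge r'_{a+1}>r_{a+1}$. The new increments are then $r_a-r'_{a+1}$ and $r'_a-r_{a+1}$. They lie between the old increments and have the same sum. Since $\phi$ is concave, the total entropy does not decrease. ∎

By (a) and (c), an expression built with $\cap$ and $\cup$ costs at most the sum of the costs of its entries, counted with multiplicity.

### 6.2. Splitting

A *move* is a pair of adapted configurations $A\subseteq B$. Its *difference set* is $B\setminus A$, and its cost is $c(A)+c(B)$.

**Lemma 2.** *For every nonempty $T\subseteq U$, there are moves indexed by $u\in T$, of total cost at most $4|T|\lambda$, whose difference sets $D^u$ are pairwise disjoint and satisfy $D^u\cap T=\{u\}$.*

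*Proof.* Let $m=|T|$, and put

$$
A^*=\bigcap_{u\in T}[u\notin X],\qquad B^*=\bigcup_{u\in T}[u\in X].
$$

The move $(A^*\cap B^*,A^*\cup B^*)$ costs at most $2m\log(1/\rho)$, and its difference set contains $T$. Starting from it, we maintain moves with disjoint difference sets whose intersections with $T$ form a deterministic partition of $T$.

Suppose that a move $(A,B)$ has difference set $D$, with $D\cap T=R$ and $r=|R|\ge2$. With $P$-probability at least $\rho$, the set $X\cap R$ is neither empty nor all of $R$. By the pigeonhole principle, there is $R_1\subset R$, of some size $1\le s\le r-1$, with

$$
P(X\cap R=R_1)\ge\frac{\rho}{r\binom rs}.
$$

Let $C=[X\cap R=R_1]$, and replace $(A,B)$ by the two moves

$$
(A\cap C,\ B\cap C),\qquad(A\cup C,\ B\cup C).
$$

Their difference sets are $D\cap C$ and $D\setminus C$, which meet $T$ in $R_1$ and $R\setminus R_1$. By Lemma 1(c), the total cost increases by at most

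$$
2c(C)\le2\log(m/\rho)+2\log\binom rs.
$$

After $m-1$ splits, all parts are singletons. The product of the binomial coefficients used telescopes to $m!$. The total cost is therefore at most

$$
2m\log(1/\rho)+2m\log(m/\rho)+2\log m!\le4m\log(m/\rho)\le4m\lambda.\qquad∎
$$

**Lemma 3.** *There are moves $(A^u,B^u)$, $u\in U$, each of cost at most $8\lambda$, and deterministic weights $w_u\in[N^{-\log_2(5k+1)},1]$, such that the difference sets satisfy $u\in D^u$ and*

$$
\sum_{u:\,v\in D^u}w_u\le\Big(1+\frac1{5k}\Big)w_v\qquad\text{for every }v\in U. \tag{2}
$$

*Proof.* Let $T_0=U$. While $T_\ell$ is nonempty, apply Lemma 2 to it. Each bit whose move costs at most $8\lambda$ keeps that move and receives *level* $\ell$. The remaining bits form $T_{\ell+1}$. Markov's inequality gives $|T_{\ell+1}|\le|T_\ell|/2$, so every level is at most $\log_2N$. A bit of level $\ell$ receives weight $(5k+1)^{-\ell}$.

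Let $v$ have level $\ell$. It belongs to $T_0,\dots,T_\ell$, so among bits $u$ of level at most $\ell$, only $u=v$ has $v\in D^u$. At each higher level, disjointness allows at most one such $u$. The sum in (2) is thus at most $w_v\sum_{j\ge0}(5k+1)^{-j}=(1+\frac1{5k})w_v$. ∎

### 6.3. Cubes

Fix the moves and weights of Lemma 3.

**Lemma 4.** *Let $u_1,\dots,u_d$ be bits at distinct nodes, with $1\le d\le k$. There are adapted configurations $Y^I$, $I\subseteq\{1,\dots,d\}$, each of cost at most $9k^3\lambda$, such that*

$$
Y^I=Y^\varnothing\cup\bigcup_{j\in I}E_j,
$$

*where the random sets $Y^\varnothing,E_1,\dots,E_d$ are pairwise disjoint and $u_j\in E_j\subseteq D^{u_j}$.*

*Proof.* Let

$$
C^j=[u_j\in X]\cap\bigcap_{l\ne j}[u_j\in X,\ u_l\notin X].
$$

This configuration contains $u_j$, contains no other $u_l$, and costs at most $d\lambda$. Define

$$
Y^I=\bigcup_{j<l}(C^j\cap C^l)\ \cup\ \bigcup_{j\in I}(C^j\cap B^{u_j})\ \cup\ \bigcup_{j\notin I}(C^j\cap A^{u_j}),
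$$

omitting unions over empty index sets. Its cost is at most $d(d-1)\cdot d\lambda+d(d\lambda+8\lambda)\le9k^3\lambda$.

Put $E_j=(C^j\cap B^{u_j})\setminus Y^\varnothing$. The formula for $Y^I$ follows from $A^{u_j}\subseteq B^{u_j}$. Since $Y^\varnothing$ contains $C^j\cap A^{u_j}$, we have $E_j\subseteq D^{u_j}$. Since it contains $C^j\cap C^l$ for $j\ne l$, the sets $E_j$ are disjoint. Finally, $u_j$ lies in $C^j\cap B^{u_j}$, but not in $A^{u_j}$ or in any other $C^l$. Hence $u_j\in E_j$. ∎

### 6.4. Bounding the coefficients

Put $\Gamma=2^{k+1}N^{k(1+\log_2(5k+1))}$.

**Lemma 5.** *Let $f=\sum_Sa_Sz_S$ have order $d$, with $1\le d\le k$. If $P(|f|>\varepsilon)\le M^{-C_k}$, then $\sum_{|S|=d}|a_S|\le\Gamma\varepsilon$.*

*Proof.* For $\mathbf u\in U^d$, put $a_{\mathbf u}=a_{\{u_1,\dots,u_d\}}$ if the entries lie at distinct nodes, and $a_{\mathbf u}=0$ otherwise. Also put

$$
w_{\mathbf u}=\prod_jw_{u_j},\qquad R_{\mathbf u}=\sum_{\mathbf v\in D^{u_1}\times\dots\times D^{u_d},\ \mathbf v\ne\mathbf u}|a_{\mathbf v}|.
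$$

Fix $\mathbf u$ with entries at distinct nodes, and take the cube of Lemma 4. If $S$ misses some $E_j$, then $z_S(Y^I)$ does not depend on whether $j\in I$. If $S$ meets every $E_j$ and $|S|\le d$, then it consists of one bit from each. Therefore

$$
\sum_I(-1)^{d-|I|}f(Y^I)=\sum_{\mathbf v\in E_1\times\dots\times E_d}a_{\mathbf v}. \tag{3}
$$

By Lemma 1(a), for each $I$,

$$
\mathbb P\big(|f(Y^I)|>\varepsilon\big)\le\frac{9k^3\lambda+\log2}{C_k\lambda}\le2^{-k-1}.
$$

With probability at least $1/2$, every term on the left of (3) thus has absolute value at most $\varepsilon$. On that event, $|a_{\mathbf u}|\le2^d\varepsilon+R_{\mathbf u}$. As $R_{\mathbf u}\ge0$, we obtain

$$
|a_{\mathbf u}|\le2^d\varepsilon+2\,\mathbb ER_{\mathbf u}. \tag{4}
$$

This holds trivially for the remaining $\mathbf u\in U^d$.

Let $\Sigma=\sum_{\mathbf u}w_{\mathbf u}|a_{\mathbf u}|$. Exchanging sums and applying (2) in each coordinate gives

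$$
\sum_{\mathbf u}w_{\mathbf u}R_{\mathbf u}
=\sum_{\mathbf v}|a_{\mathbf v}|\Big(\prod_{j=1}^d\sum_{u:\,v_j\in D^u}w_u-w_{\mathbf v}\Big)
\le(e^{1/5}-1)\Sigma\le\frac\Sigma4.
$$

Multiplying (4) by $w_{\mathbf u}$ and summing now yields $\Sigma\le(2N)^d\varepsilon+\Sigma/2$. Thus $\Sigma\le2^{d+1}N^d\varepsilon$, and the lower bound on the weights finishes the proof. ∎

*Proof of Theorem 2.* Suppose that $P(|f|>\varepsilon)\le M^{-C_k}$. For $0\le d\le k$, let

$$
f_d=\sum_{|S|\le d}a_Sz_S,\qquad\varepsilon_d=\varepsilon+\sum_{|S|>d}|a_S|.
$$

Then $P(|f_d|>\varepsilon_d)\le M^{-C_k}$. For $d\ge1$, Lemma 5 gives $\varepsilon_{d-1}\le(1+\Gamma)\varepsilon_d$. Since $f_0$ is constant, $|a_\varnothing|\le\varepsilon_0$.

From $M\ge8$ and $1+\log_2(5k+1)\le4k$, we get $1+\Gamma\le M^{5k^2}$. Hence

$$
\|f\|_{\rm c}\le2\varepsilon_0\le2M^{5k^3}\varepsilon.
$$

For $f\ne0$, this fails at $\varepsilon=M^{-C_k}\|f\|_{\rm c}$, which proves the probability bound. Inequality (1) follows immediately. ∎

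## 7. Analysis of the estimators

### 7.1. Two consequences of Theorem 2

**Lemma 6.** *A model of order $k$ satisfying (A1) and (A2) has $\|\theta\|_1\le L$.*

*Proof.* The function $f=\log P$ has order $k$ and $\|f\|_{\rm c}\ge\|\theta\|_1$. Counting configurations gives $P(|f|\ge t)\le q^pe^{-t}$. Take $t=M^{-C_k}\|f\|_{\rm c}$. Theorem 2 then gives $t\le p\log q+C_k\log M\le M^{2C_k}$. ∎

Define $\Delta f(x,y)=f(x\cup y)+f(x\cap y)-f(x)-f(y)$.

**Lemma 7.** *Assume (A1) and (A2). Let $f=\sum_{S\in\mathcal I}a_Sz_S$, and let $X,Y$ be independent with law $P$. Then*

$$
\|a\|_2^2\le4^{k-2}N^kL^2\,\mathbb E\,\Delta f(X,Y)^2.
$$

*Proof.* The function $\Delta f$ has order $k$ in each argument when the other is fixed. Applying (1) in each argument gives $\max|\Delta f|^2\le L^2\,\mathbb E\,\Delta f(X,Y)^2$.

Fix $S\in\mathcal I$. For $I\subseteq S$, define $x^I$ by $x^I_i=b$ if $(i,b)\in I$, by $x^I_i=b-1$ if $(i,b)\in S\setminus I$, and by $x^I_i=0$ at all other nodes. Checking each basis function shows that

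$$
a_S=\sum_{I\subseteq S}(-1)^{|S\setminus I|}f(x^I).
$$

Choose distinct $u,v\in S$ and group the terms in fours. This expresses $a_S$ as a sum of the $2^{|S|-2}$ numbers $\pm\Delta f(x^{I\cup\{u\}},x^{I\cup\{v\}})$, where $I\subseteq S\setminus\{u,v\}$. Thus $|a_S|\le2^{k-2}\max|\Delta f|$. Square and sum over $S$. ∎

### 7.2. Drift of the cluster swap

Here and in Section 7.3, $\theta$ denotes the vector of interactions only.

**Lemma 8.** *Assume (A2) and (A3). Run Steps 1–4 with any $K\in[0,L]^{\mathcal I}$, and put $F_S=g_S(x,y)-g_S(x',y')$. Then $\|F\|_2^2\le N^k$ and*

$$
\mathbb E\langle F,\theta-K\rangle\ge\kappa\|\theta-K\|_2^2.
$$

*Proof.* Condition on $x\cap y$ and $x\cup y$. The pair $(x,y)$ is then determined by the signs $\sigma_i=\operatorname{sign}(x_i-y_i)$, $i\in W$. The node potentials contribute a constant factor to its probability.

If $S\subseteq x\cap y$, then $g_S=2$. If $S\not\subseteq x\cup y$, then $g_S=0$. Call every other $S\in\mathcal I$ *active*. For active $S$, $g_S$ is the indicator that $\sigma$ is constant on the nodes carrying a bit of $S\setminus(x\cap y)$. In particular, $|F_S|\le1$ for all $S$, which proves the first claim.

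Let $\omega$ be the set of open interactions. The joint conditional weight of $(\sigma,\omega)$ is proportional to

$$
\prod_{S\text{ active}}e^{\theta_Sg_S}\ \prod_{S\in\omega}g_S\,(1-e^{-K_S})\ \prod_{S\text{ active},\,S\notin\omega}e^{-K_Sg_S}.
$$

Condition also on $\omega$. Then $\sigma$ is constant on each cluster, and we write $s$ for the vector of cluster signs. Let $(x^s,y^s)$ be the corresponding pair of configurations. By the display, $s$ has probability proportional to $e^{\Phi(s)}$, where

$$
\Phi(s)=f(x^s)+f(y^s),\qquad f=\sum_{S\in\mathcal I}(\theta_S-K_S)z_S.
$$

Step 4 replaces $s$ by a uniform sign vector $s'$, and $\langle F,\theta-K\rangle=\Phi(s)-\Phi(s')$.

Let $\mathrm{Var}_t$ denote variance under the law proportional to $e^{t\Phi}$. By Lemma 6, the oscillation $\max\Phi-\min\Phi$ is at most $R:=N^kL$. For $t\ge0$, the tilted law therefore has density at least $e^{-tR}$ relative to the uniform law, so $\mathrm{Var}_t\Phi\ge e^{-tR}\mathrm{Var}_0\Phi$. The conditional mean of $\Phi(s)-\Phi(s')$ is

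$$
\int_0^1\mathrm{Var}_t\Phi\,dt\ \ge\ \frac{\mathrm{Var}_0\Phi}{1+R}\ \ge\ \frac{\mathrm{Var}_0\Phi}{2N^kL}. \tag{5}
$$

The function $\Phi$ is a multilinear polynomial of degree at most $k$ in at most $p$ signs. It has at most $N^k$ nonconstant monomials. Parseval's identity and the Cauchy–Schwarz inequality give

$$
(\max\Phi-\min\Phi)^2\le4N^k\,\mathrm{Var}_0\Phi.
$$

Whatever the clusters are, setting every sign to $+1$ produces the pair $(x\cup y,x\cap y)$. Hence $|\Delta f(x,y)|\le\max\Phi-\min\Phi$. Averaging (5) and applying Lemma 7, we conclude that

$$
\mathbb E\langle F,\theta-K\rangle\ge\frac{\mathbb E\,\Delta f(X,Y)^2}{8N^{2k}L}\ge\kappa\|\theta-K\|_2^2.\qquad∎
$$

### 7.3. Proof of Theorem 1

Let $e_t=\mathbb E\|K-\theta\|_2^2$ after round $t$, and let $Q=N^k/\kappa^2$. By Lemma 6 and (A3), $\theta\in[0,L]^{\mathcal I}$, so truncation does not increase the distance to $\theta$. Each round uses fresh samples, so Lemma 8 gives

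$$
e_t\le(1-2/t)\,e_{t-1}+Q/t^2.
$$

Thus $e_1\le Q$. If $t\ge2$ and $e_{t-1}\le Q/(t-1)$, then $e_t\le Q/t$, because $(t-2)/(t-1)\le(t-1)/t$. This proves the error bound. A round scans $\mathcal I$ a bounded number of times and finds connected components, which takes $O(kN^k)$ operations.

If $n\ge16Q/\theta_{\min}^2$, Markov's inequality shows that all coordinates have error below $\theta_{\min}/2$ with probability at least $3/4$. By Hoeffding's inequality, the coordinatewise median of $O(\log(2/\delta))$ independent runs has this property with probability at least $1-\delta$. Thresholding it at $\theta_{\min}/2$ identifies the nonzero interactions, and hence $G$. ∎

### 7.4. Proof of Theorem 3

For $a$ indexed by the nonempty sets in $\mathcal S_k$, put $f_a=\sum_Sa_Sz_S$. Applying (1) to $f_a-\mathbb Ef_a$ gives

$$
\mathrm{Var}_\theta f_a\ge\|a\|_1^2/L\ge\|a\|_2^2/L. \tag{6}
$$

The indicator of an event $\{X_i=b,X_j=b'\}$ attaining $P_{\min}$ has variance at most $P_{\min}$, and has an interaction coefficient equal to $\pm1$. This proves both eigenvalue bounds.

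By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical mean of a $z_S$ is within $\varepsilon/(6L)$ of its expectation. Assume this event, and let $\mathcal L$ be the average negative log-likelihood.

If $\|a\|_1=\varepsilon\le1$ and $0\le t\le1$, then $P_{\theta+ta}\ge e^{-1}P_\theta$ pointwise. Taylor's formula and (6) give

$$
\mathcal L(\theta+a)-\mathcal L(\theta)\ge-\frac{\varepsilon^2}{6L}+\int_0^1(1-t)\,\mathrm{Var}_{\theta+ta}f_a\,dt\ge\frac{\varepsilon^2}{L}\Big(\frac1{2e}-\frac16\Big)>0.
$$

Since $\mathcal L$ is strictly convex, it has a unique minimizer, which lies within $\ell_1$ distance $\varepsilon$ of $\theta$. ∎

## 8. Proof of Theorem 4

In parts 1 and 2, let $E=\{X_i=a,X_j=b\}$ attain $P_{\min}$.

*Part 1.* We have $\mathbf 1\{x_i=a\}=\mathbf 1\{x_i\ge a\}-\mathbf 1\{x_i\ge a+1\}$, and similarly for $x_j$. Multiplying out gives $\mathbf 1_E=\varphi_+-\varphi_-+\varphi_0$. Here $\varphi_0$ has order one, and $\varphi_+,\varphi_-$ are each sums of at most two functions $z_S$ with $|S|=2$. These sets $S$ are distinct, and at least one occurs.

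Define $P'\propto Pe^{t\varphi_-}$ and $P''\propto P'e^{t\mathbf 1_E}$. Each arises from $P$ by increasing interactions and changing node potentials, so each stays in the stated class. The bounds on the densities and the difference of $t$ in an interaction are immediate.

With $\pi=P'(E)\le e^2P_{\min}$,

$$
\mathrm{KL}(P'\|P'')=\log\big(1+\pi(e^t-1)\big)-\pi t\le\pi t^2\le8t^2P_{\min}.
$$

By Pinsker's inequality, the $n$-fold products are within $(4nt^2P_{\min})^{1/2}\le1/3$ in total variation.

*Part 2.* For binary variables, $\mathbf 1_E$ equals $\pm x_ix_j$ plus a function of order one. Choose $r$ so that in $\widetilde P\propto Pe^{r\mathbf 1_E}$ the coupling of $(i,j)$ is $0$ if $(i,j)\in G$, and $J_{\min}$ otherwise. Then $|r|\le4J_{\max}$, and no other coupling changes.

The two models have the same conditional laws on $E$ and on its complement. Their total variation distance is therefore $|P(E)-\widetilde P(E)|\le e^{4J_{\max}}P_{\min}$. For $n$ samples, it is at most $n$ times as large.

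*Part 3.* Start from a zero-field star with hub $0$, $m=p-2$ leaves and unit couplings, together with an isolated node $u$. Let $\bar s$ be the sum of the leaf spins divided by $m\tanh1$.

Obtain $P'$ and $P''$ by multiplying the weights by $e^{s_us_0}$ and $e^{s_u\bar s}$, respectively. Both models are attractive, and their couplings at $(u,0)$ differ by $1$. Both multipliers are bounded above and below by positive constants, so both models have $P_{\min}$ bounded below.

Under $P'$, the leaves are independent given $s_0$, with mean $s_0\tanh1$. Hence the bounded function $\psi=s_u(\bar s-s_0)$ has second moment $O(1/m)$. It follows that

$$
\mathrm{KL}(P'\|P'')=\log\mathbb E_{P'}e^{\psi-\mathbb E_{P'}\psi}=O(1/m).
$$

Pinsker's inequality completes the proof. ∎
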